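\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\eps}{\epsilon}
\newcommand\norm[1]{\left\| #1\right\|}

\newtheorem{teo}{\sc Theorem}[section]
\newtheorem{lemma}{\sc Lemma}[section]
\numberwithin{equation}{section}

\begin{document}

\title[Controllability of Fully Nonlinear Equations]
{Approximate Controllability of Isotropic Lipschitz Fully Nonlinear Parabolic Equations with Impulses, Bounded Memory and Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Dirichlet problem for $\partial_tz=F(z,Dz,D^2z)+u$ in a smooth bounded domain, where $F$ is globally Lipschitz, degenerate elliptic and zero at the origin. If $F$ is isotropic and grows linearly along rank-one matrices, we prove approximate controllability in the uniform norm, from every open set and in every time. This covers Pucci's equations in all dimensions. When $F$ is isotropic and positively homogeneous and the control set is not dense, the rank-one condition is also necessary. Isotropy can be dropped if the control acts near the whole boundary. Controllability persists under the impulses, bounded memory and delay terms considered by Guevara and Leiva, provided that the perturbed problem is well posed. If in addition $F$ is uniformly elliptic and is linear at the origin up to an error of order greater than one, the unperturbed equation is globally null controllable.
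\end{abstract}

\maketitle

\section{Introduction}

No model of a real process is exact, so one would like controllability to survive changes in the model. Guevara and Leiva \cite{GL} conjecture that it survives impulses, delays and memory. They confirm this for a class of perturbations of $z'=-\mathbb Az+\mathbb Bu$ with a technique of Bashirov et al.\ \cite{BG}: all the steering is done in a short final interval, during which the perturbation has no time to act. Their nonlinear terms are defined on $D(\mathbb A^\beta)$, and $\beta=1$ is allowed. For the heat equation these terms may therefore contain second derivatives, but they must be bounded independently of the present state. We ask what happens when a nonlinearity of top order is as large as the diffusion itself, so that no linear part is left. This is the situation in the Bellman and Isaacs equations of stochastic control.

Let $\Omega\subset\R^n$ be bounded, open and connected, with smooth boundary, and let $\omega\subset\Omega$ be open and nonempty. Let $\Z$ be the space of continuous functions on $\overline\Omega$ that vanish on $\partial\Omega$. The supremum norm is denoted by $\norm{\cdot}$. We write $F[z]=F(z,Dz,D^2z)$ and consider
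\begin{equation}\label{eq:class}
\left\{
\begin{array}{ll}
\partial_tz=F[z]+u+\displaystyle\int_0^t\mathbb M(t,s,z_s)\,ds+\mathbb G(t,z_t,u(t)) & \text{in }(0,\tau)\times\Omega,\\[2mm]
z=0 & \text{on }(0,\tau)\times\partial\Omega,\\
z(s)=\Phi(s), & s\in[-r,0],\\
z(t_k^+)=z(t_k)+\mathbb I_k(t_k,z(t_k),u(t_k)), & k=1,\dots,p.
\end{array}\right.
\end{equation}
Here $r>0$, $0<t_1<\dots<t_p<\tau$, and $z_t(s)=z(t+s)$ for $-r\le s\le0$. The history $\Phi$ is piecewise continuous with values in $\Z$. Controls belong to $C_c^\infty((0,\tau)\times\omega)$ unless stated otherwise. Without the perturbations the system is
\begin{equation}\label{eq:free}
\partial_tz=F[z]+u,\qquad z|_{\partial\Omega}=0,\qquad z(0)=z_0\in\Z.
\end{equation}
We use the following hypotheses on $F(s,\xi,X)$, where $X$ is a symmetric matrix and $\ee$ denotes a unit vector.

\smallskip
\noindent(H1) $F$ is globally Lipschitz with constant $L>0$, it is nondecreasing in $X$, and $F(0,0,0)=0$.

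\noindent(H2) There are $\lambda,\alpha_0>0$ such that $F(0,0,\alpha\,\ee\otimes\ee)/\alpha\ge\lambda$ for all $\ee$ and all $|\alpha|\ge\alpha_0$.

\noindent(H3) $F$ is \emph{isotropic}: $F(s,q\ee,\alpha\,\ee\otimes\ee+\beta\,\mathrm{Id})$ does not depend on $\ee$, for any $s,q,\alpha,\beta\in\R$.
\smallskip

Every rotation invariant $F$ satisfies (H3), and every uniformly elliptic $F$ with $F(0,0,0)=0$ satisfies (H2). We do not assume uniform ellipticity, convexity or differentiability.

The maps $\mathbb M,\mathbb G$ take values in $C(\overline\Omega)$, and the $\mathbb I_k$ take values in $\Z$. A \emph{solution} of \eqref{eq:class} is a $\Z$-valued function that is continuous on $[0,\tau]$ except for the prescribed jumps, makes the memory and delay terms piecewise continuous in time, and satisfies the equation in the viscosity sense outside finitely many times. On the perturbations we impose the conditions of \cite{GL}.

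\smallskip
\noindent(H4) $\mathbb M$ is bounded, and $\norm{\mathbb G(t,\Phi,u)}\le\rho(\norm{\Phi(-r)})$ for a continuous function $\rho$. For every history, every control and every $\tau'\le\tau$, problem \eqref{eq:class} has exactly one solution up to time $\tau'$.
\smallskip

For \eqref{eq:free}, hypothesis (H4) follows from (H1) and (H2), by Lemma \ref{lem:wp}. A system is {\bf approximately controllable} on $[0,\tau]$ if, for all initial data, all $z_1\in\Z$ and all $\eps>0$, some control has a solution with $\norm{z(\tau)-z_1}<\eps$. Our main result is the following.

\begin{teo}\label{teo:main}
Assume {\rm(H1), (H2), (H4)} and one of the following:
\begin{enumerate}
\item[(a)] $F$ satisfies {\rm(H3)}, and $\omega$ is arbitrary;
\item[(b)] $\Omega\setminus\omega$ is compact.
\end{enumerate}
Then \eqref{eq:class} is approximately controllable on $[0,\tau]$. In particular, \eqref{eq:free} is approximately controllable on $[0,\tau]$ for every $\tau>0$.
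\end{teo}

The linear growth in (H2) cannot be replaced by a smaller power, and for homogeneous operators we obtain a characterization.

\begin{teo}\label{teo:iff}
Assume {\rm(H1)}, and let $\omega$ not be dense in $\Omega$.
\begin{enumerate}
\item[(i)] Suppose that, for one of the two signs and some $0\le m<1$, we have $|F(0,0,\pm\alpha\,\ee\otimes\ee)|\le C(1+\alpha)^m$ for all $\ee$ and all $\alpha\ge0$. Then \eqref{eq:free} is not approximately controllable for small $\tau$.
\item[(ii)] Suppose that {\rm(H3)} holds and that $F(0,0,\cdot)$ is positively homogeneous of degree one. Then \eqref{eq:free} is approximately controllable for every $\tau>0$ if and only if
$$F(0,0,-\ee\otimes\ee)<0<F(0,0,\ee\otimes\ee).$$
\end{enumerate}
\end{teo}

Thus the equations governed by Pucci's extremal operators are approximately controllable from any open set in any time. So is Barenblatt's equation $\partial_tz=\max(\kappa_1\Delta z,\kappa_2\Delta z)+u$ with $\kappa_1,\kappa_2>0$. If $\mu_1\le\dots\le\mu_n$ are the eigenvalues of $D^2z$ and $c_i\ge0$, the criterion for $\partial_tz=\sum c_i\mu_i+u$ is $c_1c_n>0$. It holds for $\mu_1+\mu_n$, which is degenerate when $n\ge3$, and fails for $\mu_2+\dots+\mu_n$.

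\begin{teo}\label{teo:null}
Assume {\rm(H1)} and either {\rm(a)} or {\rm(b)}. Let $F$ be uniformly elliptic, and suppose that for some linear function $F_0$ and some $\gamma>0$,
\begin{equation}\label{eq:diff}
|F(s,\xi,X)-F_0(s,\xi,X)|\le C(|s|+|\xi|+|X|)^{1+\gamma}.
\end{equation}
Then, for all $z_0\in\Z$ and $\tau>0$, there is a continuous control supported in $[0,\tau]\times\omega$ for which the solution of \eqref{eq:free} satisfies $z(\tau)=0$.
\end{teo}

Since $F$ is Lipschitz, \eqref{eq:diff} restricts it only near the origin.

For the heat equation with a globally Lipschitz term $f(z)$, approximate controllability is due to Fabre, Puel and Zuazua \cite{FPZ}, and for $f(z,Dz)$ to Fern\'andez and Zuazua \cite{FZ}. Theorem \ref{teo:main} is a counterpart of these results at second order. The closest work on nonlinear diffusion that we know is by D\'iaz and Ramos \cite{DR}, on $\partial_ty=\Delta\varphi(y)+u$. They obtain approximate controllability in negative Sobolev norms when $\varphi$ is essentially linear at infinity. They also find an obstruction for sublinear powers, which is the model for Theorem \ref{teo:iff}(i). Local null controllability of quasilinear equations is proved in \cite{LZ,FLTM}. We know of no earlier controllability theorem for Pucci's equations.

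The fixed point method of \cite{FPZ} leads here to linear equations with merely measurable leading coefficients, for which unique continuation can fail in several dimensions. We therefore use that method only for functions of one variable, radial or planar. The argument of \cite{BG,GL} then shows that the states reachable in vanishing time act as impulses, which can be \emph{added} although the equation is nonlinear. Sums of radial impulses fill a ball, and that ball can serve as a new control region. This last step is a saturation argument in the spirit of \cite{JK,GHM}.

\section{The Linear System in One Variable}\label{sec:linear}

In this section $x$ is a real variable. The coefficients are measurable functions of $(t,x)$ with
\begin{equation}\label{eq:coef}
0<\lambda\le a\le\Lambda,\qquad |b|,|c|\le\Lambda .
\end{equation}
We begin with the equation
\begin{equation}\label{eq:div}
\partial_tv=(av_x)_x+bv_x .
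\end{equation}
Its weak solutions, those with $v,v_x\in L^2_{loc}$, satisfy interior H\"older estimates, Caccioppoli's inequality and the weak maximum principle \cite[Ch.~III]{LSU}. On the whole line, its fundamental solution over a time lapse $h\le1$ lies between $C^{-1}h^{-1/2}e^{-C|x-y|^2/h}$ and $Ch^{-1/2}e^{-|x-y|^2/(Ch)}$ \cite{Ar}.

We need unique continuation for \eqref{eq:div}, and we include a proof. It follows sign changes backward in time, as in Sturm's theory \cite{An}, and uses Landis' principle that solutions decay quickly in thin domains. For time-independent coefficients see \cite{AE}.

\begin{lemma}\label{lem:ucp}
Let $I_0\subset I$ be nonempty open intervals. A weak solution of \eqref{eq:div} in $(T_1,T_2)\times I$ that vanishes on $(T_1,T_2)\times I_0$ vanishes identically.
\end{lemma}

\begin{proof}
Suppose not. After a reflection, translations and multiplication by a constant, we may assume that $0\in I_0$, that $v$ is a solution near $[0,3T]\times[0,\ell]$, and that
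$$v(t,\ell)\ge1\quad\text{for }0\le t\le3T,$$
where $\ell>0$ and $0<T\le1$. Redefine $v=0$ for $x\le0$, and extend $a,b$ to the plane with the same bounds. A \emph{curve} will be the graph of a continuous piecewise affine function of time with values in $(0,\ell]$. Below, $0<\eta\le1$, $\sigma=\pm1$, and all times lie in $[0,3T]$.

\emph{Step 1. If $x\le\ell$ and $\sigma v(t,x)\ge\eta$, there is a curve over $[0,t]$ that ends at $(t,x)$ and on which $\sigma v\ge\eta/4$.}

Choose $h$ so that $v$ varies by at most $\eta/4$ on time intervals of length $h$, uniformly in $x\le\ell$. Let $J$ be the component of $\{y\le\ell:\sigma v(t,y)\ge\eta/2\}$ that contains $x$. Then $\sigma v\ge\eta/4$ on $[t-h,t]\times J$.

There is $x'\in J$ with $\sigma v(t-h,x')\ge\eta$. Indeed, if $\ell\in J$, then $\sigma=1$ and we take $x'=\ell$. Otherwise $\sigma v\le3\eta/4$ on the lateral sides of this rectangle, and the maximum principle gives $x'$. Join $(t,x)$ to $(t-h,x')$ by a segment and repeat, shortening the last step so as to stop at time $0$.

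\emph{Step 2. If $h\le1$ and $\sigma v\ge\eta/4$ on a curve $\gamma$ over $[t-h,t]$, then $\sigma v(t-h,x)\le-\eta e^{-C/h}$ for some $x<\gamma(t-h)$. The constant depends only on $\lambda,\Lambda,\ell$.}

Fix a nonzero continuous function with values in $[0,1]$ and support in $[\ell,\ell+1]$. Let $H$ solve \eqref{eq:div} on the line with this datum at time $t-h$. Then $0\le H\le1$. By the Gaussian bounds, $H\to0$ uniformly as $x\to-\infty$, and $H(t,0)\ge4e^{-C/h}$. Put
$$m=\max_{x\le\gamma(t-h)}\bigl(-\sigma v(t-h,x)\bigr)\ge0 .$$
The maximum principle in the region to the left of $\gamma$ gives $\sigma v+m-\eta H/4\ge0$ there. Since $v(t,0)=0$, we obtain $m\ge\eta e^{-C/h}$.

\emph{Step 3. Many nodal domains.}
Fix $N\ge1$ and put $h=T/N$. Start from $\gamma_0\equiv\ell$ and apply Steps 2 and 1 alternately. For $1\le j\le N$ this gives a curve $\gamma_j$ over $[0,3T-jh]$ on which
$$(-1)^jv\ge\tfrac14e^{-Cj/h}\ge\tfrac14e^{-CN^2/T}.$$
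It ends to the left of $\gamma_{j-1}$ and cannot meet $\gamma_{j-1}$, where $v$ has the opposite sign. Thus $\gamma_N<\dots<\gamma_0$ on $[0,2T]$.

Let $\mathcal N$ be the subset of $[0,2T]\times[0,\ell]$ where $v\ne0$, and let $D_j$ be its component containing $\gamma_j$. Since $D_j$ cannot meet $\gamma_{j-1}$, it lies to the left of that curve. Hence $D_1,\dots,D_N$ are distinct, and they do not meet the sides $x=0$ and $x=\ell$.

\emph{Step 4. Their areas.}
Fix $D=D_j$, and put $w=|v|1_D$ and $E(t)=\int w^2dx$. We may test \eqref{eq:div} with $(-1)^j(|v|-\eps)^+1_D$, because $D\cap\{|v|\ge\eps\}$ is compact and so $1_D$ can be replaced by a smooth cut-off. Letting $\eps\to0$, we find $w\in L^2(0,2T;H_0^1(0,\ell))$ and
\begin{equation}\label{eq:energy}
E'+\lambda\int w_x^2\,dx\le CE .
\end{equation}
Let $m(t)>0$ be the measure of the section of $D$ at time $t$. Then $\sup_xw^2\le m\int w_x^2$, and so $E\le m^2\int w_x^2$. By \eqref{eq:energy} and Jensen's inequality,
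$$E(T)\le C\exp\Bigl(-\lambda\int_0^Tm^{-2}dt\Bigr)\le C\exp\bigl(-\lambda T^3|D|^{-2}\bigr).$$
On the other hand, Step 3 and \eqref{eq:energy} give
$$\frac T{16}e^{-2CN^2/T}\le\int_T^{2T}\sup_xw^2\,dt\le C'E(T).$$
Therefore $|D_j|\ge c/N$, with $c>0$ independent of $j$ and $N$.

The set $\mathcal N$ does not depend on $N$. For every $N$, its $N$-th largest component thus has area at least $c/N$. The harmonic series diverges while $\mathcal N$ has finite area, a contradiction.
\end{proof}

Now fix bounded nonempty open intervals $I_0\subset I_1\Subset I$. For $0<\delta\le1$ put $Q=(0,\delta)\times I$ and $Q_i=(0,\delta)\times I_i$, and let
$$W=\{Y\in L^2(0,\delta;H^2\cap H_0^1(I)):\ \partial_tY\in L^2(Q),\ Y(0)=0\}.$$
This space embeds compactly in $C(\overline Q)$. Call $\Pa=\partial_t-a\partial_x^2-b\partial_x-c$ \emph{admissible} if \eqref{eq:coef} holds. Multiplication by $-Y_{xx}$ and Gronwall's lemma give
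\begin{equation}\label{eq:lin}
\norm{Y}_W+\max_{\overline Q}|Y|\le C\norm{\Pa Y}_{L^2(Q)},
\end{equation}
where $C$ depends only on $\lambda,\Lambda,I$. By the method of continuity, $\Pa:W\to L^2(Q)$ is invertible. The next theorem controls all these operators with one compact set of controls, and keeps the solution small outside $I_1$ at all times.

\begin{teo}\label{teo:linear}
Let $k\in C_c^\infty(I_1)$, $0<\delta\le1$ and $\eps>0$. There is a compact convex subset $\U$ of a finite dimensional subspace of $C_c^\infty(Q_0)$ with the following property. For every admissible $\Pa$ there is $u\in\U$ such that $Y=\Pa^{-1}u$ satisfies
\begin{equation}\label{eq:goal}
|Y(\delta,\cdot)-k|\le\eps\ \text{ on }I,\qquad |Y|\le\eps\ \text{ on }[0,\delta]\times(I\setminus I_1).
\end{equation}
\end{teo}

\begin{proof}
Put $K(t,x)=tk(x)/\delta$ and $S=\overline Q\setminus Q_1$. Then \eqref{eq:goal} means that $|Y-K|\le\eps$ on $S$. Choose $f_1,f_2,\ldots\in C_c^\infty(Q_0)$ with dense span in $L^2(Q_0)$, and let $\U_j=\{\sum_{i\le j}s_if_i:|s_i|\le j\}$.

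Suppose that each $\U_j$ fails for some admissible $\Pa_j$, with coefficients $a_j,b_j,c_j$. By the Hahn--Banach theorem there are measures $\mu_j$ on $S$, of total variation one, such that
$$\int(K-\Pa_j^{-1}u)\,d\mu_j\ge\eps\qquad(u\in\U_j).$$
By \eqref{eq:lin} there is a bounded sequence $\psi_j\in L^2(Q)$ with
\begin{equation}\label{eq:adj}
\int_Q\psi_j\,\Pa_jY=\int Y\,d\mu_j\qquad(Y\in W).
\end{equation}
Taking $u=\pm jf_i$ shows that $\psi_j\rightharpoonup0$ in $L^2(Q_0)$. Taking $u=0$ gives $\int\psi_j\Pa_jK\ge\eps$. The functions $\Pa_jK$ are uniformly bounded and vanish outside $Q_1$. So we reach a contradiction once we prove
\begin{equation}\label{eq:strong}
\psi_j\to0\quad\text{in }L^2_{loc}(Q_1).
\end{equation}

\emph{Reduction to divergence form.} Let $J\subset(0,\delta)$ be an open time interval, and put $p_j=1+\Pa_j^{-1}(c_j1_J)$. Then $\Pa_jp_j=0$ in $J\times I$, and the sequence $p_j$ is precompact in $C(\overline Q)$. If $J$ is short enough, \eqref{eq:lin} gives $|p_j-1|\le1/2$. The derivative $\pi=\partial_xp_j$ solves
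$$\partial_t\pi=(a_j\pi_x+b_j\pi+c_jp_j)_x\quad\text{in }J\times I.$$
It is therefore locally bounded, uniformly in $j$ \cite[Ch.~III, \S8]{LSU}.

Fix an open rectangle $R\Subset J\times I_1$ that meets $Q_0$. Put $q_j=p_j\psi_j$ and $\tilde b_j=b_j+2a_j\partial_xp_j/p_j$. Taking $Y=p_j\phi$ with $\phi\in C_c^\infty(R)$ in \eqref{eq:adj}, we obtain
$$\partial_tq_j+(a_jq_j)_{xx}-(\tilde b_jq_j)_x=0\quad\text{in }R.$$
Hence there is $v_j$ on $R$ with
$$\partial_xv_j=q_j,\qquad -\partial_tv_j=\partial_xA_j+B_j,\qquad\text{where }A_j=a_jq_j,\quad B_j=-\tilde b_jq_j .$$
This is \eqref{eq:div} with time reversed. For a fixed test function $\theta(x)$ of integral one, the time derivative of $\int v_j\theta\,dx$ is bounded in $L^2$. After adding constants, $v_j$ is therefore bounded in $L^2(R)$.

\emph{Passage to the limit.} Along a subsequence, $v_j\to v$ locally uniformly, while $q_j\rightharpoonup v_x$, $A_j\rightharpoonup A$ and $B_j\rightharpoonup B$ in $L^2(R)$. Thus $-\partial_tv=A_x+B$. We identify this equation by the usual compensated compactness argument. For $\phi\in C_c^\infty(R)$,
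$$\int A_jq_j\phi=\int\Bigl(-\tfrac12v_j^2\partial_t\phi-A_jv_j\phi_x+B_jv_j\phi\Bigr),$$
and the same identity holds for $v,A,B$. Hence $A_jq_j\to Av_x$ in distributions. We have $\lambda q_j^2\le A_jq_j$ and $A_j^2+B_j^2\le CA_jq_j$. By weak lower semicontinuity,
$$\lambda v_x^2\le Av_x,\qquad A^2+B^2\le CAv_x\qquad\text{a.e. in }R .$$
Consequently $A=av_x$ and $B=bv_x$ for some bounded measurable $a\ge\lambda$ and $b$.

On $R\cap Q_0$ we have $v_x=0$, because $\psi_j\rightharpoonup0$ there and $p_j$ is precompact. By its equation $v$ is constant on $R\cap Q_0$, and by Lemma \ref{lem:ucp} it is constant on $R$. Caccioppoli's inequality for $v_j-v$ now gives $q_j\to0$ in $L^2_{loc}(R)$. This reasoning applies to every subsequence, and the rectangles $R$ cover $Q_1$. This proves \eqref{eq:strong}.
\end{proof}

\section{Controllability of the Fully Nonlinear System}\label{sec:nonlinear}

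In this section we prove Theorem \ref{teo:main}, and (H1), (H2) are in force. We write $d(x)=\operatorname{dist}(x,\partial\Omega)$ and $\norm{w}_{C^2}=\sup(|w|+|Dw|+|D^2w|)$. A \emph{subsolution with source $h$} satisfies $\partial_tz\le F[z]+h$ in the viscosity sense, and supersolutions are defined likewise. Sources are continuous on the closed cylinder.

\begin{lemma}\label{lem:wp}
If $z^1,z^2\in C([0,T];\Z)$ are a subsolution and a supersolution with sources $h^1$ and $h^2$, then
\begin{equation}\label{eq:comp}
z^1(t)-z^2(t)\le e^{Lt}\Bigl(\norm{(z^1-z^2)^+(0)}+\int_0^t\norm{h^1-h^2}\Bigr).
\end{equation}
For $\zeta\in\Z$ and a source $h$ there is a unique solution $z(\cdot\,;\zeta,h)\in C([0,T];\Z)$ with initial value $\zeta$. If $w\in C^{1,2}([0,T]\times\overline\Omega)$ vanishes on $\partial\Omega$, then
\begin{multline}\label{eq:shift}
\norm{z(t;\zeta',h')-z(t;\zeta,h)-w(t)}\\
\le e^{Lt}\Bigl(\norm{\zeta'-\zeta-w(0)}+\int_0^t\bigl(\norm{h'-h-\partial_tw}+L\norm{w}_{C^2}\bigr)\Bigr).
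\end{multline}
\end{lemma}

\begin{proof}
After the substitution $z=e^{Lt}\tilde z$, the comparison theorem \cite[Theorem 8.2]{CIL} applies: a subsolution and a supersolution with the same source are ordered if they are ordered on the parabolic boundary. Apply it to $z^1$ and $z^2+m(t)$, where $m'=Lm+\norm{h^1-h^2}$ and $m(0)=\norm{(z^1-z^2)^+(0)}$. This gives \eqref{eq:comp} and uniqueness.

For $\zeta\in C_c^\infty(\Omega)$, existence follows by Perron's method \cite{CIL}. The barriers are $\zeta\pm B(e^{Lt}-1)$ in $\Omega$ and $\pm B'(1-e^{-Nd})$ in $\{d\le1/N\}$, with $B$, $B'$, $N$ chosen large in this order. For the second pair, (H2) gives a term of size $B'N^2$ with the correct sign, and all other terms are $O(B'N)$. General data are reached by density and \eqref{eq:comp}.

Finally, $z(\cdot\,;\zeta,h)+w$ is a subsolution and a supersolution with the respective sources $h+\partial_tw\pm L\norm{w}_{C^2}$. So \eqref{eq:shift} follows from \eqref{eq:comp}.
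\end{proof}

For an open set $O\subset\Omega$, let $\K(O)$ be the set of $k\in\Z$ for which there are $\delta_j\to0^+$ and $u_j\in C_c^\infty((0,\delta_j)\times O)$ with $z(\delta_j;0,u_j)\to k$. These are the impulses that a control in $O$ can imitate.

\begin{lemma}\label{lem:K}
\begin{enumerate}
\item[(i)] If $k,\delta_j,u_j$ are as above and $\zeta_j\to\zeta$ in $\Z$, then $z(\delta_j;\zeta_j,u_j)\to\zeta+k$.
\item[(ii)] $\K(O)$ is closed, is stable under addition, and contains $C_c^\infty(O)$.
\item[(iii)] If $O'\subset\Omega$ is open and $C_c^\infty(O')\subset\K(O)$, then $\K(O')\subset\K(O)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $w\in C_c^\infty(\Omega)$, inequality \eqref{eq:shift} gives
$$\limsup_j\norm{z(\delta_j;\zeta_j,u_j)-k-w}\le\norm{\zeta-w},$$
however large the controls are. Let $w\to\zeta$.

(ii) Closedness follows by a diagonal argument. Additivity follows from (i) by concatenating controls. For $k\in C_c^\infty(O)$, take $\theta$ increasing from $0$ to $1$ with $\theta'\in C_c^\infty(0,1)$. Put $w=\theta(t/\delta)k$ and $u=\partial_tw$. Then \eqref{eq:shift}, with $\zeta=\zeta'=0$ and $h=0$, gives $\norm{z(\delta;0,u)-k}=O(\delta)$.

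(iii) Let $v\in C_c^\infty((0,\delta)\times O')$ and $z=z(\cdot\,;0,v)$. It suffices to approximate $z(\delta)$ with controls in $O$ in a time less than $2\delta$. Put $s_i=i\delta/N$ and replace $v$ by the impulses $k_i=\int_{s_i}^{s_{i+1}}v\,dt\in C_c^\infty(O')$. That is, define
$$\zeta_0=0,\qquad\zeta_{i+1}=z(\delta/N;\zeta_i,0)+k_i .$$
Inequality \eqref{eq:shift} with $w(t)=\int_{s_i}^tv$ gives
$$\norm{z(s_{i+1})-\zeta_{i+1}}\le e^{L\delta/N}\bigl(\norm{z(s_i)-\zeta_i}+C_vN^{-2}\bigr).$$
Hence $\zeta_N\to z(\delta)$ as $N\to\infty$. Now fix $N$. Each $k_i$ belongs to $\K(O)$. By (i) and the continuity of the free flow, $\zeta_N$ is a limit of states reached with controls in $O$ in times that tend to $\delta$.
\end{proof}

To produce impulses outside $O$ we first treat functions of one variable. We use the notation of Section \ref{sec:linear}.

\begin{lemma}\label{lem:1d}
Let $g(x,s,q,\alpha)$ be continuous on $\overline I\times\R^3$, uniformly Lipschitz in $(s,q,\alpha)$ and nondecreasing in $\alpha$. Suppose that $g(x,0,0,\alpha)=g_0(\alpha)$, where $g_0(0)=0$ and $g_0(\alpha)/\alpha\ge\lambda$ for $|\alpha|\ge\alpha_0$. Let $k\in C_c^\infty(I_1)$ and $0<\eps<1$. Then there are $\delta<\eps$, $u\in C_c^\infty(Q_0)$ and $Y\in C^{1,2}(\overline Q)$ with $Y(0)=0$ that satisfy \eqref{eq:goal} and
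$$|\partial_tY-g(x,Y,Y_x,Y_{xx})-u|\le\eps\quad\text{in }\overline Q .$$
\end{lemma}

\begin{proof}
Let $a(\alpha)\ge\lambda$ be a bounded continuous function equal to $g_0(\alpha)/\alpha$ for $|\alpha|\ge\alpha_0$. Put $D=(g-g_0)/(1+s^2+q^2)$. Since $|g-g_0|\le C(|s|+|q|)$, the functions
$$b=Dq,\qquad c=Ds,\qquad f=D+g_0-a\alpha$$
are bounded and continuous, and
\begin{equation}\label{eq:split}
g=a\alpha+bq+cs+f .
\end{equation}
Fix $\Lambda\ge\sup(a+1+|b|+|c|)$. By \eqref{eq:lin} we can choose $\delta<\eps$ so small that $|\Pa^{-1}h|\le\eps/2$ whenever $\Pa$ is admissible and $|h|\le\sup|f|$. Let $\U$ be given by Theorem \ref{teo:linear} for $k$, $\delta$ and $\eps/2$.

\emph{A regularized problem.} For $0<\nu\le1$ and $u\in L^2(Q)$ consider
\begin{equation}\label{eq:reg}
\partial_tY=g(x,Y,Y_x,Y_{xx})+\nu Y_{xx}+u,\qquad Y\in W .
\end{equation}
The difference of two solutions satisfies a linear equation whose coefficients are bounded independently of $\nu$ and whose leading coefficient is at least $\nu$. So \eqref{eq:lin} holds for differences, with a constant depending on $\nu$. The same is true for $\theta g$, uniformly in $0\le\theta\le1$. The method of continuity gives a unique solution $Y^u$, and $u\mapsto Y^u$ is Lipschitz from $L^2(Q)$ to $W$.

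Let $u\in\U$. Then $Y=Y^u$ vanishes for small $t$. Comparing $Y$ with its time translates gives $\partial_tY\in W$. Thus $\partial_tY$ and $Y_x$ are continuous on $\overline Q$. Solving \eqref{eq:reg} for $Y_{xx}$ shows that $Y\in C^{1,2}(\overline Q)$.

The classical maximum principle, applied to the same differences, bounds $\partial_tY$, and hence $Y$, independently of $\nu$. By \eqref{eq:split} we get $\lambda|Y_{xx}|\le C(1+|Y_x|)$. Interpolating $Y_x$ between $Y$ and $Y_{xx}$, we conclude that
\begin{equation}\label{eq:c2}
|Y^u_{xx}|\le C_1\qquad(u\in\U,\ 0<\nu\le1).
\end{equation}
Fix $\nu$ with $\nu C_1\le\eps$.

\emph{The fixed point.} Evaluate $a+\nu$, $b$, $c$ and $f$ along $Y^u$. This defines an admissible operator $\Pa_u$ and a function $f_u$ with $\Pa_uY^u=u+f_u$. Let $\Gamma(u)$ be the set of $u'\in\U$ such that $\Pa_u^{-1}u'$ satisfies \eqref{eq:goal} with $\eps/2$. It is convex, and it is nonempty by Theorem \ref{teo:linear}.

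If $u_j\to u$, the coefficients of $\Pa_{u_j}$ converge boundedly and in measure to those of $\Pa_u$. By \eqref{eq:lin}, the map $(u,u')\mapsto\Pa_u^{-1}u'$ is therefore continuous into $C(\overline Q)$, so $\Gamma$ has closed graph. Kakutani's theorem gives $u\in\Gamma(u)$. Then $Y^u=\Pa_u^{-1}u+\Pa_u^{-1}f_u$ satisfies \eqref{eq:goal}. The remaining inequality follows from \eqref{eq:reg} and \eqref{eq:c2}.
\end{proof}

\begin{lemma}\label{lem:ball}
Assume {\rm(H3)}. If $O\subset\Omega$ is open and $y\in O$, then $C_c^\infty(B(y,d(y)))\subset\K(O)$.
\end{lemma}

\begin{proof}
Call $(y,\varphi)$ a \emph{pair} if $y\in O$, $\varphi\in C^\infty(\R)$, and $\varphi=0$ on $[R^2,\infty)$ for some $0<R<d(y)$.

\emph{Step 1. For every pair, $\varphi(|x-y|^2)\in\K(O)$.}

Write $\varrho=|x-y|$ and choose $\varrho_0>0$ with $B(y,3\varrho_0)\subset O$. By Lemma \ref{lem:K}(ii) we may subtract a radial element of $C_c^\infty(O)$. It therefore suffices to treat $k(\varrho)$ with $k\in C_c^\infty(I_1)$, where
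$$I_0=(\varrho_0,2\varrho_0)\subset I_1\Subset I\Subset(0,d(y)).$$
By (H3), $F$ acts on radial functions through
$$g(\varrho,s,q,\alpha)=F\Bigl(s,\ q\ee,\ \alpha\,\ee\otimes\ee+\frac q\varrho(\mathrm{Id}-\ee\otimes\ee)\Bigr).$$
Lemma \ref{lem:1d} applies to $g$ and gives $\delta,u,Y$. We regard $u$ and $Y$ as radial functions on $A=\{\varrho\in I\}$. In particular $u\in C_c^\infty((0,\delta)\times O)$.

Let $A_1=\{\varrho\in I_1\}$. Fix, independently of $\eps$, a function $\chi\in C_c^\infty(A;[0,1])$ equal to $1$ near $\overline{A_1}$, and define
$$
\overline z=\begin{cases}
Y&\text{in }A_1,\\
\min\{Y+2\eps(1-\chi),\ 2\eps\chi\}&\text{in }A\setminus A_1,\\
0&\text{in }\overline\Omega\setminus A.
\end{cases}
$$
In $A\setminus A_1$ we have $|Y|\le\eps$ and $u=0$. Hence $\overline z=Y$ where $\chi=1$, and $\overline z=0$ where $\chi=0$. Both functions in the minimum are classical supersolutions with source $-C\eps$ in $A\setminus A_1$. So $\overline z$ is a supersolution in $\Omega$ with source $u-C\eps$, where $C$ depends only on $L$ and $\chi$.

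Moreover, $\overline z(0)\ge0$ and $\overline z(\delta)\le k(\varrho)+2\eps$. By \eqref{eq:comp}, $z(\delta;0,u)\le k(\varrho)+C'\eps$. The subsolution built in the same way from $\max\{Y-2\eps(1-\chi),-2\eps\chi\}$ gives the lower bound. Since $\delta<\eps$, Step 1 follows.

\emph{Step 2. Moving the center.}

Let $\mathcal E\subset\Z$ be the closed linear span of the functions in Step 1. That family is stable under multiplication by real numbers, so $\mathcal E\subset\K(O)$ by Lemma \ref{lem:K}(ii). We use the classical differentiation argument for spherical means \cite[Ch.~I]{He} to show that
$$P(x)\,\varphi(|x-y|^2)\in\mathcal E\quad\text{for every pair and every polynomial }P.$$
Suppose this holds for a given $P$ and all pairs. Put $\tilde\varphi(s)=-\int_s^\infty\varphi$. Then $(y',\tilde\varphi)$ is a pair for all $y'$ near $y$, and
$$\partial_{y_i}\bigl[P(x)\tilde\varphi(|x-y|^2)\bigr]=-2(x_i-y_i)P(x)\varphi(|x-y|^2).$$
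The difference quotients converge in $\Z$, so the assertion holds for $x_iP$. It follows for all $P$ by induction.

Given $k\in C_c^\infty(B(y,d(y)))$, choose a pair with $\varphi(|x-y|^2)=1$ on the support of $k$. Approximating $k$ uniformly on $\overline\Omega$ by polynomials gives $k\in\mathcal E$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo:main}]
We first show that $\K(\omega)=\Z$.

\emph{Case} (a). Put $O_0=\omega$ and $O_{j+1}=\bigcup_{y\in O_j}B(y,d(y))$. Lemma \ref{lem:ball} and a partition of unity give $C_c^\infty(O_{j+1})\subset\K(O_j)$. By Lemma \ref{lem:K}(iii), $\K(O_j)\subset\K(\omega)$ for all $j$. The increasing union of the $O_j$ is open and relatively closed in $\Omega$, so it equals $\Omega$. Thus the closed set $\K(\omega)$ contains $C_c^\infty(\Omega)$ and equals $\Z$.

\emph{Case} (b). Let $\chi\in C_c^\infty(\Omega;[0,1])$ equal $1$ near $\Omega\setminus\omega$. Given $\ee$, choose $I_1$ containing both the projection $\{x\cdot\ee:x\in\overline\Omega\}$ and an interval $I_0$ disjoint from it. For $k\in C_c^\infty(I_1)$, apply Lemma \ref{lem:1d} to $g=F(s,q\ee,\alpha\,\ee\otimes\ee)$, and put $w(t,x)=\chi(x)Y(t,x\cdot\ee)$.

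The function $h=\partial_tw-F[w]$ is continuous, has compact support in $\Omega$, and satisfies $|h|\le\eps$ near $\Omega\setminus\omega$. By cutting off and smoothing we find $u\in C_c^\infty((0,\delta)\times\omega)$ with $\int_0^\delta\norm{h-u}\le2\eps$. By \eqref{eq:comp},
$$\norm{z(\delta;0,u)-\chi\,k(x\cdot\ee)}\le C\eps .$$
Hence $\chi\,k(x\cdot\ee)\in\K(\omega)$. In particular, $\K(\omega)$ contains all linear combinations of the functions $\chi e^{\xi\cdot x}$, $\xi\in\R^n$. By the Stone--Weierstrass theorem it contains $\chi\,C(\overline\Omega)$. Since $\chi$ may equal $1$ on any given compact set, $\K(\omega)=\Z$.

\emph{Impulses, memory and delay.} We conclude with the argument of \cite{BG,GL}. Let $z^0$ solve \eqref{eq:class} with $u=0$. Choose $\delta_j,u_j$ for the element $z_1-z^0(\tau)$ of $\K(\omega)$, with $\delta_j<\min(r,\tau-t_p)$. Let $z^j$ solve \eqref{eq:class} with the control that is zero up to time $\tau-\delta_j$ and equals $u_j(t-\tau+\delta_j)$ afterwards.

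By uniqueness, $z^j=z^0$ on $[-r,\tau-\delta_j]$. Hence $z^j(t-r)=z^0(t-r)$ for $0\le t\le\tau$. By (H4), the memory and delay terms along $z^j$ are bounded by a constant $C_0$ independent of $j$. Applying \eqref{eq:comp} on each interval where they are continuous, we get
$$\norm{z^j(\tau)-z\bigl(\delta_j;z^0(\tau-\delta_j),u_j\bigr)}\le C_0\delta_je^{L\delta_j}\to0 .$$
Since $z^0(\tau-\delta_j)\to z^0(\tau)$, Lemma \ref{lem:K}(i) yields $z^j(\tau)\to z_1$.
\end{proof}

\section{Sharpness and Null Controllability}

\begin{proof}[Proof of Theorem \ref{teo:iff}]
(i) Replacing $z$ by $-z$ and $F$ by $-F(-s,-\xi,-X)$ if necessary, we may assume that the sign is $+$. Take a ball $B(y,R)\Subset\Omega\setminus\overline\omega$ with $R\le1$, and $N\ge1$ with $(N+2)m\le N+1$. For $t\ge0$ put
$$\eta=R^2-ct-|x-y|^2,\qquad w=\eta^{-N}\quad\text{on }\{\eta>0\}.$$
Then $\partial_tw=cN\eta^{-N-1}$ and
$$D^2w=2N\eta^{-N-1}\mathrm{Id}+4N(N+1)\eta^{-N-2}(x-y)\otimes(x-y).$$
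Since $\eta\le1$, (H1) and the growth assumption give
$$F[w]\le C\eta^{-N-1}+C\eta^{-(N+2)m}\le2C\eta^{-N-1},$$
with $C$ independent of $c$. Fix $c>2C/N$, so that $\partial_tw>F[w]$.

Let $z$ be any solution of \eqref{eq:free} with $z_0=0$. The control vanishes in the ball, $z<w$ initially, and $w\to+\infty$ as $\eta\to0$. At a first contact point, the subsolution inequality for $z$ would give $\partial_tw\le F[w]$. Hence $z\le w$. For $\tau<R^2/c$ we conclude that $z(\tau,y)\le(R^2-c\tau)^{-N}$ for every control, which excludes approximate controllability.

(ii) If both inequalities hold, then (H2) holds by homogeneity and (H3), and Theorem \ref{teo:main} applies. Otherwise, monotonicity shows that one of the numbers $F(0,0,\pm\ee\otimes\ee)$ is zero. Then (i) applies with $m=0$.
\end{proof}

For Theorem \ref{teo:null} we combine Theorem \ref{teo:main} with an iteration on shrinking time intervals; see \cite{Ma} for an account of such methods.

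\begin{proof}[Proof of Theorem \ref{teo:null}]
The operator $F_0$ is elliptic with constant coefficients. A linear change of variables and an exponential factor reduce $\partial_t-F_0$ to the heat operator. Fix a ball $\omega_0\Subset\omega$. By \cite{FCZ}, for $0<h\le1$, the Dirichlet problem for $\partial_t-F_0$ can be steered from $w_0\in L^2(\Omega)$ to zero in time $h$ by a control in $\omega_0$ of $L^2$ norm at most $e^{C/h}\norm{w_0}_{L^2}$.

\emph{Step 1. A regular linear trajectory.} Let $w_0\in C_c^\infty(\Omega)$. Let $w^1$ be the controlled linear solution just described, and let $w^2$ be the uncontrolled one. Take $\chi\in C_c^\infty(\omega)$ equal to $1$ near $\overline{\omega_0}$, and set
$$w=(1-\chi)w^1+\chi\,(1-t/h)\,w^2 .$$
Schauder estimates bound $w^2$ in $C^{1,2}$ by $C\norm{w_0}_{C^3}$. The function $w^1-w^2$, extended by zero to $t<0$, solves the homogeneous equation outside $\overline{\omega_0}$. Its $C^{1,2}$ norm on the support of $1-\chi$ is therefore controlled by its $L^2$ norm \cite{LSU}. Thus
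$$w(0)=w_0,\qquad w(h)=0,\qquad\norm{w}_{C^{1,2}}\le e^{C/h}\norm{w_0}_{C^3},$$
and $u=\partial_tw-F_0[w]$ is continuous and supported in the support of $\chi$.

\emph{Step 2. A superlinear gain.} Let $\norm{\zeta}\le\eps\le1$ and $\zeta'=z(h;\zeta,0)$. The Krylov--Safonov estimate for viscosity solutions, up to the boundary \cite{W}, gives $\norm{\zeta'}_{C^\sigma(\overline\Omega)}\le C\eps/h$ for some $\sigma\in(0,1)$. Fix $0<\vartheta\le1/6$ with $(1-3\vartheta)(1+\gamma)>1$. Cutting off $\zeta'$ near $\partial\Omega$ and mollifying at scale $\eps^\vartheta$, we get $w_0\in C_c^\infty(\Omega)$ with
$$\norm{\zeta'-w_0}\le Ch^{-1}\eps^{1+\sigma\vartheta},\qquad\norm{w_0}_{C^3}\le C\eps^{1-3\vartheta}.$$
Take $w$ and $u$ from Step 1. The function $w$ solves the nonlinear equation with source $u+F_0[w]-F[w]$. By \eqref{eq:comp} and \eqref{eq:diff}, there are $C_*,\gamma'>0$, independent of $\zeta,\eps,h$, such that
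\begin{equation}\label{eq:gain}
\norm{z(h;\zeta',u)}<e^{C_*/h}\eps^{1+\gamma'},\qquad\sup|u|\le e^{C_*/h}\eps^{1/2}.
\end{equation}
By \eqref{eq:comp}, these bounds persist if $u$ is cut off very near $t=0$ and $t=h$. We do so. The two stages together take time $2h$.

\emph{Step 3. Iteration.} Put $h_j=h_0(1+\gamma'/2)^{-j}$, with $h_0\le1$ so small that $\sum2h_j\le\tau/2$. Let $\eps_j=e^{-A/h_j}$, where $A=\max(2C_*/\gamma',3C_*)$. Then
$$e^{C_*/h_j}\eps_j^{1+\gamma'}\le\eps_{j+1},\qquad e^{C_*/h_j}\eps_j^{1/2}\to0 .$$
By Theorem \ref{teo:main} we can achieve $\norm{z(\tau/2)}\le\eps_0$. Apply Step 2 successively with $(\eps,h)=(\eps_j,h_j)$. By \eqref{eq:gain}, the state after $j$ steps has norm at most $\eps_j$, and the controls tend uniformly to zero. Their concatenation, extended by zero, is continuous. The corresponding solution vanishes at time $\tau/2+\sum2h_j$ and remains zero afterwards.
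\end{proof}

\section{Final Remarks}

For the equations studied here, the robustness conjectured in \cite{GL} does not require a linear part. It follows from $\K(\omega)=\Z$ and the comparison principle. The last paragraph of the proof of Theorem \ref{teo:main} also allows us to add to $F$ any bounded term $E(t,x,z,Dz,D^2z)$, isotropic or not, as long as the problem stays well posed.

Three questions remain open. We do not know whether isotropy can be removed for an arbitrary $\omega$. Theorem \ref{teo:null} does not cover Pucci's operators, which are not differentiable at the origin, so their exact null controllability is not settled here. Finally, Theorem \ref{teo:linear} rests on compactness, and we obtain no bound for the cost of the controls.

\end{document}
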